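# Limits on the Smoothness of Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider random distributions $F_x$, $x\in\mathbb R^k$, each following the same Dirichlet process with a nonatomic base distribution. This article asks which correlation functions such a collection can have, however it is constructed. Correlation is measured by the normalized probability of a tie, which equals the correlation of $F_x(A)$ and $F_y(A)$ whenever the latter is free of the set $A$. The squared exponential correlation on $\mathbb R^k$ is never attained. It can be approximated, with the mass parameter allowed to grow, if and only if $k\le2$. More generally, an approximable correlation function that is stationary, integrable and entire has order at least $k$, and this bound is sharp in every dimension. For MacEachern's stick-breaking processes, a stationary correlation that is differentiable at the origin stays above $1-\pi^2/12$ at all distances. A different construction gives, for every mass, full weak support, infinitely differentiable realizations and a correlation that vanishes at infinity.

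Key Words: Correlation functions; gamma process; Matérn family; nonparametric Bayesian analysis; uncertainty principle.

## 1 Introduction

A statistician who models a curve or a surface with a Gaussian process begins by choosing a correlation function. Its behavior near the origin expresses smoothness, and its decay expresses how far information should travel. Any positive definite function may be used. When the objects that vary with the covariate are distributions, practice runs the other way: one chooses a construction and then computes its correlation. It is natural to ask whether a better construction would restore the freedom of the Gaussian case.

MacEachern (2000) set four goals for a prior on a collection of distributions $F_x$. They are large support, manageable updating, a familiar marginal law for each $F_x$, and continuity in $x$. His dependent Dirichlet process (DDP) takes the Dirichlet process as the marginal law. He proves continuity in probability, and he shows that the class runs from identical distributions to independent ones. The question studied here is how far continuity can be strengthened if the Dirichlet marginals are kept and distant distributions are to become uncorrelated.

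Later work has mostly examined particular constructions. Barrientos, Jara and Quintana (2012) and Iturriaga, Sing Long and Jara (2024) study support, continuity and association for the DDP. Griffin and Steel (2006), Rao and Teh (2009) and Griffin and Leisen (2017) obtain Dirichlet marginals by other routes, and Quintana, Müller, Jara and MacEachern (2022) survey the area. Franzolini, Lijoi, Prünster and Rebaudo (2025) show, for a class containing most models in use, that the correlation is a normalized probability of a tie. We take that quantity as the starting point and obtain four results. Except where stated, the mass $M$ and the nonatomic base distribution do not vary with $x$.

1. No collection of discrete random distributions on $\mathbb R^k$, Dirichlet or otherwise, has tie correlation $e^{-|x-y|^2/2}$.

2. For $k\le 2$, this function and every Matérn function can be matched to within $7/M$ with Dirichlet marginals. For $k\ge3$, the error for the squared exponential is bounded away from zero over all constructions and all masses. The same holds for all sufficiently smooth Matérn functions.

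3. If a limit of attainable correlations is stationary, integrable and entire, its order is at least $k$. Order $k$ occurs for every $k$.

4. For the DDP itself, a stationary correlation that is differentiable at the origin is bounded below by a sharp constant $c_M>1-\pi^2/12$. The DDP attains a Matérn correlation exactly when its smoothness is at most $1/2$.

Section 2 gives the definitions. Section 3 characterizes the limits of attainable correlations, proves the main inequality and treats the DDP. Section 4 concerns the squared exponential and Matérn functions. Section 5 presents a smooth prior that escapes the fourth restriction at every fixed mass. Section 6 records what remains open, and the appendix contains the construction of order $k$.

## 2 Notation and motivating ideas

Fix a nonatomic distribution $F_0$ on $\mathbb R^p$, and write $Dir(M,F_0)$ for the Dirichlet process with mass $M$ and base distribution $F_0$. We use two standard facts. First, a gamma process, whose jumps and locations form a Poisson process with intensity $Ms^{-1}e^{-s}ds\,F_0(d\theta)$, is the product of a $Dir(M,F_0)$ distribution and an independent Gamma$(M,1)$ total (Ferguson, 1973). Second, a Poisson process $\eta$ with $\sigma$-finite intensity $\Lambda$ satisfies Mecke's formula
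$$E\sum_{s\in\eta}f(s,\eta)=\int Ef(s,\eta+\delta_s)\,\Lambda(ds)$$
for nonnegative measurable $f$ (Last and Penrose, 2017, Theorem 4.1).

**Definition 2.1** *A Dirichlet field of mass $M$ on a set $\mathcal X$ is any collection $(F_x,x\in\mathcal X)$, on a common probability space, with $F_x\sim Dir(M,F_0)$ for each $x$. Its correlation function is*
$$\rho(x,y)=\frac{t(x,y)}{\sqrt{t(x,x)t(y,y)}},\qquad t(x,y)=E\sum_\theta F_x\{\theta\}F_y\{\theta\}. \tag{1}$$

Here $t(x,y)$ is the probability that conditionally independent draws from $F_x$ and $F_y$ are tied, and $t(x,x)=1/(M+1)$. For $0<F_0(A)<1$, let $\rho_A(x,y)$ be the correlation of $F_x(A)$ and $F_y(A)$.

**Lemma 2.2** *If $\rho_A(x,y)$ does not depend on $A$, it equals $\rho(x,y)$.*

Proof. Take a refining sequence of finite partitions that separates points. Sum the identity
$$EF_x(A)F_y(A)-F_0(A)^2=\rho_A(x,y)\,\frac{F_0(A)\{1-F_0(A)\}}{M+1}$$
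over the cells of a partition. The union of the sets $A\times A$ decreases to the diagonal, and $\sum F_0(A)^2\to0$. The two sides therefore converge to $t(x,y)$ and $\rho_A(x,y)/(M+1)$. ∎

The hypothesis holds whenever $F_x=\sum_ip_{ix}\delta_{\theta_i}$ with the $\theta_i$ i.i.d. from $F_0$ and independent of the masses (Franzolini et al., 2025, Proposition 4).

**Definition 2.3** *A function $\rho$ on $\mathcal X\times\mathcal X$ is approximable if, for every finite $\Gamma\subset\mathcal X$ and every $\epsilon>0$, some Dirichlet field on $\Gamma$, of some mass, has correlation within $\epsilon$ of $\rho$ on $\Gamma\times\Gamma$.*

**Definition 2.4** *A gamma representation of $\rho$ consists of a $\sigma$-finite measure $\mu$ and nonnegative measurable functions $w_x$ such that*
$$\mu(w_x\in ds)=s^{-1}e^{-s}ds\ \text{ on }(0,\infty),\qquad \rho(x,y)=\int w_xw_y\,d\mu .$$

In such a representation $\int w_x\,d\mu=\int w_x^2\,d\mu=1$ and $\int w_x^3\,d\mu=2$. A point of the underlying space stands for an atom, and $x\mapsto w_x$ is the profile of its unnormalized mass.

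A rough count suggests why dimension matters. If correlation dies out quickly, different regions need different heavy atoms, so about $MR^k$ atoms are heavy somewhere within distance $R$ of the origin. A profile that is entire of order $\gamma$ cannot decay much faster than $e^{-R^\gamma}$, so these atoms retain about that much mass at the origin. But a Dirichlet process has only about $MR^\gamma$ atoms of mass above $e^{-R^\gamma}$. This suggests $\gamma\ge k$. Theorem 3.3 replaces the count by an inequality for finite matrices.

## 3 Theoretical Results

The first result removes the mass parameter and the normalization from the problem. In other language, it says that the approximable matrices are the correlation matrices of infinitely divisible vectors with exponential marginals.

**Theorem 3.1** *A function $\rho$ is approximable if and only if its restriction to each finite set has a gamma representation. If $\rho$ has a gamma representation on all of $\mathcal X$, then for each $M>0$ there is a Dirichlet field of mass $M$ whose correlation $\rho_M$ is the same for all sets $A$ and satisfies $\sup|\rho_M-\rho|\le7/M$.*

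Proof. Given a representation, let $(s_i,\theta_i)$ be a Poisson process with intensity $M\mu\times F_0$, and put
$$T_x=\sum_iw_x(s_i),\qquad F_x=T_x^{-1}\sum_iw_x(s_i)\,\delta_{\theta_i}. \tag{2}$$
Each $F_x$ is a normalized gamma process, and the locations are i.i.d. and independent of the masses. By Mecke's formula,
$$\rho_M(x,y)=M(M+1)\int w_xw_y\,E\frac1{(T_x+w_x)(T_y+w_y)}\,d\mu .$$
Both $\rho$ and $\rho_M$ lie in $[0,1]$, so assume $M>7$. By the Cauchy–Schwarz inequality, the expectation is at most $ET_x^{-2}=1/\{(M-1)(M-2)\}$. This gives $\rho_M\le\rho+7/M$. By Jensen's inequality, the expectation is at least
$$\frac1{(M+w_x)(M+w_y)}\ge \frac1{M^2}\Big(1-\frac{w_x+w_y}M\Big).$$
Hölder's inequality gives $\int w_x^2w_y\,d\mu\le2$, so $\rho_M\ge\rho-4/M$. This proves the second assertion and the sufficiency in the first.

For necessity, take a Dirichlet field on a set $\Gamma$ of $d$ points, and an independent $T\sim$ Gamma$(M,1)$. On $[0,\infty)^\Gamma\setminus\{0\}$, with coordinates $w_x$, define
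$$\mu(B)=M^{-1}E\,\#\{\theta:(TF_x\{\theta\})_{x\in\Gamma}\in B\}.$$
Each $TF_x$ is a gamma process, so $\mu$ has the required marginals and is $\sigma$-finite. Since $ET^2=M(M+1)$, we have $\int w_xw_y\,d\mu=(M+1)t(x,y)$. Every attainable matrix thus has a gamma representation.

It remains to pass to limits. For any $\mu$ with these marginals, the measure $|w|^2\mu(dw)$ has total mass $d$. Outside the compact set $\{\delta\le\max_xw_x\le1/\delta\}$ its mass is at most $d^2\int_{s\notin[\delta,1/\delta]}se^{-s}ds$. These measures are therefore tight. The functions $w_xw_y/|w|^2$ are bounded and continuous, as are the functions $f(w_x)/|w|^2$ for continuous $f$ with compact support in $(0,\infty)$. Hence a weak subsequential limit yields a gamma representation of the limiting matrix. ∎

The main inequality concerns a grid $\Gamma=\{0,h,\ldots,(2m-1)h\}^k$, with $m\ge1$, $h>0$ and $n=(2m)^k$ points. Let $\mathcal P$ be the space of polynomials on $\Gamma$ of degree less than $m$ in each coordinate. We need a discrete form of the inequality of Remez (1936).

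**Lemma 3.2** *Each $P\in\mathcal P$ satisfies $|P|\ge8^{-km}\max_\Gamma|P|$ on at least a fraction $2^{-k}$ of $\Gamma$.*

Proof. Take $h=1$, and first let $k=1$. Interpolate $P$ at $m$ grid points where $|P|$ is smallest, and number these nodes $i=0,\ldots,m-1$ from left to right. At any grid point, the $i$th Lagrange polynomial has numerator at most $(2m-1)!/m!$ and denominator at least $i!(m-1-i)!$ in absolute value. The absolute values of these polynomials sum to at most $\binom{2m-1}m2^{m-1}\le8^m$. Thus $|P|\ge8^{-m}\max|P|$ at some node, and hence at all $m$ remaining points. For general $k$, start from a maximizing point and apply this conclusion along each coordinate in turn. ∎

Let $\rho_\Gamma$ be the matrix of $\rho$ on $\Gamma$, and let $H$ be the orthogonal projection onto $\mathcal P$. Define
$$\ell=n^{-1}\operatorname{tr}\{(I-H)\rho_\Gamma\},\qquad \bar\rho=n^{-2}\sum_{x,y\in\Gamma}\rho(x,y).$$
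The number $\ell$ is the share of variance left unexplained by polynomial regression on the covariate, and $\bar\rho$ is the average correlation. They cannot both be small.

**Theorem 3.3** *If $\rho$ is approximable and $\ell\le2^{-14km}$, then*
$$\bar\rho\ \ge\ \frac1{44\,k\,2^k\,m}.$$

Proof. Take a gamma representation on $\Gamma$. Regard $w=(w_x)$ as a vector, put $P=Hw$ and $r=w-P$, and write $\langle\cdot\rangle$ for an average over $\Gamma$. Then
$$\int\langle w\rangle\,d\mu=1,\qquad\int\langle w\rangle^2d\mu=\bar\rho,\qquad\int\langle r^2\rangle\,d\mu=\ell .$$
Let $B=\{\max_\Gamma|P|\ge1/4\}$. We show that $B$ has small measure but carries most of the mass.

Put $\lambda=2^{-k}$ and $\delta=8^{-km-1}$, so that $\ell\le\lambda\delta^2/2$. By Markov's inequality, the set $D=\{\langle r^2\rangle>\lambda\delta^2/2\}$ has $\mu(D)\le1$. On $B$, Lemma 3.2 gives $|P|\ge2\delta$ on a fraction $\lambda$ of the grid. Off $D$, we have $|r|>\delta$ on at most a fraction $\lambda/2$. So on $B\setminus D$, the inequality $w_x\ge\delta$ holds on at least a fraction $\lambda/2$. Since $\mu(w_x\ge\delta)\le1+\log(1/\delta)$ for each $x$,
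$$\mu(B)\le1+\frac2\lambda\{1+\log(1/\delta)\}\le11\,k\,2^km .$$

Off $B$, the inequality $w_x\ge1/2$ implies $r_x\ge w_x/2$, and so $w_x\le2w_x^2\le8r_x^2$. Therefore
$$\int_{B^c}\langle w\rangle\,d\mu\le\int_0^{1/2}e^{-s}ds+8\ell<\frac12 .$$
The Cauchy–Schwarz inequality now gives $1/4\le(\int_B\langle w\rangle\,d\mu)^2\le\mu(B)\,\bar\rho$. ∎

For a stationary correlation we write $\rho(x-y)$. The order of an entire function on $\mathbb C^k$ is the infimum of those $\gamma$ for which it is $O(\exp|z|^\gamma)$. A smaller order means slower growth of high derivatives, and so greater smoothness.

**Theorem 3.4** *Let $\rho$ be an approximable stationary correlation function that is integrable over $\mathbb R^k$ and extends to an entire function. Then its order is at least $k$. Conversely, for every $k\ge1$ there is an isotropic, integrable correlation function on $\mathbb R^k$ that has a gamma representation and is entire of order exactly $k$.*

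Proof. The function $\rho$ is continuous, positive definite and integrable. It is therefore the characteristic function of a symmetric distribution $S$ with a bounded density. Because $\rho$ is entire, $S$ has all exponential moments and $\rho(iy)=\int\cosh(\xi\cdot y)\,S(d\xi)$ (Lukacs, 1970, Theorem 7.1.1, applied along lines). In particular the order is at least one.

Suppose the order is less than $k$, and choose $\gamma$ strictly between the order and $k$. Use the grid with $R=m^{1/\gamma}$ and $h=R/(2m)$, and let $m\to\infty$.

The number $\ell$ is the $S$-average of the mean squared distance from $x\mapsto e^{i\xi\cdot x}$ to the complex span of $\mathcal P$. Its Taylor polynomial of degree $m-1$ has error at most $|\xi\cdot x|^m/m!$. For $b>0$ we have $u^{2m}/(m!)^2\le(4/b^2)^m\cosh(bu)$. With $b=2^{7k+2}$ this yields
$$\ell\le2^{-14km}\,4^{-m}\max_{x\in\Gamma}\rho(ibx).$$
Since $|x|\le\sqrt kR$ and $\gamma$ exceeds the order, the maximum is at most $e^{o(m)}$. Theorem 3.3 thus applies for large $m$.

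On the other hand, $\bar\rho=\int|\langle e^{i\xi\cdot x}\rangle|^2S(d\xi)$. By orthogonality, the Lebesgue integral of this integrand over $[-\pi/h,\pi/h]^k$ is $(2\pi/R)^k$. The complement of that cube has $S$-probability $O(e^{-1/h})$, and $1/h=2m^{1-1/\gamma}$. Hence $\bar\rho=O(m^{-k/\gamma})=o(1/m)$, which contradicts Theorem 3.3.

For the converse, see Appendix A. ∎

### 3.1 The stick-breaking model

In MacEachern's DDP with constant $M$ and $F_0$,
$$F_x=\sum_ip_{ix}\delta_{\theta_{ix}},\qquad p_{ix}=V_{ix}\prod_{j<i}(1-V_{jx}).$$
The processes $V_i$ are i.i.d. with Beta$(1,M)$ marginals. The processes $\theta_i$ are i.i.d. with marginals $F_0$, and the two sequences are independent. This structure stops far short of the limit in Theorem 3.4. Define
$$v_M=\int_0^1(1-u^{1/M})\{1-(1-u)^{1/M}\}\,du,\qquad c_M=\frac{(M+1)^2v_M}{2-(M+1)v_M}.$$

**Theorem 3.5** *For a DDP as above, let $\rho_*$ be either $\rho$ or any one $\rho_A$. If the points $x_0,\ldots,x_d$ satisfy $\Delta=\sum_{j=1}^d\{1-\rho_*(x_{j-1},x_j)\}<1$, then*
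$$\rho_*(x_0,x_d)\ge c_M(1-\Delta).$$
*Moreover $c_M>1-\pi^2/12\approx0.1775$, and $c_M\to1-\pi^2/12$ as $M\to\infty$.*

Proof. Put $v=EV_{1x}V_{1y}$. Summing a geometric series gives
$$\kappa(x,y):=(M+1)\sum_iEp_{ix}p_{iy}=\frac{(M+1)^2v}{2-(M+1)v}.$$
The antithetic coupling minimizes $v$ and the identical coupling maximizes it, so $c_M\le\kappa\le1$.

Independence gives $\rho_*=\kappa r$. For $\rho$, the factor $r(x,y)$ is $P(\theta_{1x}=\theta_{1y})$. For $\rho_A$, it is
$$r(x,y)=1-\frac{P\{1_A(\theta_{1x})\ne1_A(\theta_{1y})\}}{2F_0(A)\{1-F_0(A)\}}.$$
In both cases $1-r$ obeys the triangle inequality. On each link of the chain $\rho_*>0$, and so $r\ge\rho_*$ there. Thus $r(x_0,x_d)\ge1-\Delta$, which proves the first claim.

For the constant, let $U$ be uniform, $W=-\log U$, $W'=-\log(1-U)$ and $f(w)=(M+1)(1-e^{-w/M})$. Then $(M+1)^2v_M=Ef(W)f(W')$. The function $f(w)-w$ changes sign once, from positive to negative, and $Ef(W)=EW$. Hence $E\{f(W)-W\}\psi(W)\ge0$ for decreasing square integrable $\psi$. Each of $W,W'$ is a decreasing function of the other, so
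$$Ef(W)f(W')\ge EWf(W')\ge EWW'=2-\pi^2/6 .$$
This gives the strict bound on $c_M$. The limit follows by dominated convergence. ∎

Write the Matérn correlation of smoothness $\nu$, up to a choice of range, as
$$\phi_\nu(h)=E\exp\{-\nu|h|^2/(2G_\nu)\},\qquad G_\nu\sim\text{Gamma}(\nu,1).$$
As $\nu\to\infty$ it converges to the squared exponential $\phi_\infty(h)=e^{-|h|^2/2}$.

**Corollary 3.6** *Consider DDPs on $\mathbb R^k$ with a given constant mass $M$ and base distribution $F_0$.*

*(a) If $1-\rho_*(x,y)=o(|x-y|)$ uniformly on bounded sets, then $\rho_*\ge c_M$ everywhere. The constant cannot be increased.*

*(b) Some DDP has $\rho_*=\phi_\nu$ if and only if $\nu\le1/2$.*

*(c) Every DDP has $\sup|\rho_*-\phi_\infty|>0.03$.*

Proof. For (a), divide the segment from $x$ to $y$ into equal links, so that $\Delta\to0$. For sharpness, take locations constant in $x$ and
$$V_x=1-\Phi(Z_1\cos x^{(1)}+Z_2\sin x^{(1)})^{1/M},$$
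where $Z_1,Z_2$ are independent standard normal variables and $x^{(1)}$ is the first coordinate. The function $\Phi^{1/M}$ is Lipschitz, so $1-\rho_*=O(|x-y|^2)$. When the first coordinates differ by $\pi$, the sticks are antithetic and $\rho_*=c_M$.

For (b), if $\nu>1/2$ then $1-\phi_\nu(h)=O(|h|^{2a})$ for $1/2<a<\min(\nu,1)$. Since $\phi_\nu$ vanishes at infinity, (a) excludes it. If $\nu\le1/2$, then $\phi_\nu$ is completely monotone in $|h|$, and so is a mixture of the functions $e^{-b|h|}$. Let the sticks be constant in $x$. Let each location process take independent $F_0$ values on the cells of an isotropic Poisson hyperplane tessellation, as in Switzer (1965). This gives $\rho_*=e^{-b|h|}$, and a random intensity gives the mixture.

For (c), suppose the error is at most $0.03$, and take twelve collinear links of length $1/4$. Then $\Delta\le12(1/32+0.03)=0.735$, so the correlation at distance 3 exceeds $0.047$. But $e^{-9/2}+0.03<0.042$. ∎

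### 3.2 Connections

Several ingredients are borrowed. Normalizing dependent gamma processes, as in (2), is the approach of Rao and Teh (2009). Foti and Williamson (2012) weight the jumps by kernels, and Griffin and Leisen (2017) choose a directing measure to produce prescribed marginals. Lemma 4.1 below combines these ideas with Bondesson's (1982) series for the gamma law.

The factorization of $\rho_A$ in Theorem 3.5 is a standard calculation. It is also known that common atoms leave a residual correlation; see, for example, Mena and Ruggiero (2016). Corollary 3.6 shows that smoothness forces this residual. The triangle inequality for indicators is familiar from geostatistics (Matheron, 1989).

Geostatistics also studies which second moments are compatible with a given range of values. For nonnegative fields the condition is complete positivity; see Emery and Lantuéjoul (2026). That condition cannot give Theorem 3.4. Indeed, $\phi_\infty(x-y)$ is proportional to $\int e^{-|x-c|^2}e^{-|y-c|^2}dc$, and so is completely positive in every dimension. The obstruction comes from the number of small atoms in a Dirichlet process.

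## 4 Correlation Modelling

We now apply the results to the usual smooth correlation functions. An explicit representation supplies the positive half.

**Lemma 4.1** *Let $\gamma\ge k$ be an even integer, $a=k/\gamma$ and $g(x)=e^{-|x|^\gamma}$. Let $\lambda(dt)=t^{-a}dt/\Gamma(1-a)$ on $(0,\infty)$ if $a<1$, and let $\lambda=\delta_0$ if $a=1$. For $c\in\mathbb R^k$, $t\ge0$ and $\xi>0$, put*
$$\mu=\frac{dc}{\int g}\,\lambda(dt)\,e^{-\xi}d\xi,\qquad u_x=t+|x-c|^\gamma,\qquad w_x=\xi e^{-u_x}.$$
*This is a gamma representation of $(g*g)(x-y)/(g*g)(0)$.*

Proof. For $z>0$ we have $\int e^{-zu_x}d\mu=z^{-a}z^{a-1}=1/z$. So the image of $\mu$ under $u_x$ is Lebesgue measure on $(0,\infty)$, and
$$\mu(w_x>s)=\int_0^\infty\exp(-se^u)\,du=\int_s^\infty v^{-1}e^{-v}dv. \tag{3}$$
The integral $\int w_xw_y\,d\mu$ is proportional to $(g*g)(x-y)$, and it equals one when $x=y$. ∎

**Theorem 4.2** *The squared exponential correlation is approximable on $\mathbb R^k$ if and only if $k\le2$. More precisely:*

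*(a) If $k\le2$, then for every $M$ and every $\nu\in(0,\infty]$, some Dirichlet field of mass $M$ on $\mathbb R^k$ has correlation uniformly within $7/M$ of $\phi_\nu$.*

*(b) There are a finite set $\Gamma\subset\mathbb R^3$ and constants $\epsilon_0>0$, $\nu_0<\infty$ such that every Dirichlet field on $\Gamma$, of any mass, satisfies*
$$\max_{x,y\in\Gamma}|\rho(x,y)-\phi_\nu(x-y)|\ge\epsilon_0\qquad\text{for all }\nu\in[\nu_0,\infty].$$

Proof. For (a), Lemma 4.1 with $\gamma=2$ represents $\phi_\infty$. To represent $\phi_\nu$, take the product of $\mu$ with the law of $G_\nu$, and replace $x$ by $x\sqrt{\nu/G_\nu}$ in $w_x$. Then apply Theorem 3.1.

For (b), $\phi_\infty$ is integrable and entire of order 2. By Theorem 3.4 it is not approximable on $\mathbb R^3$. So on some finite $\Gamma$, every Dirichlet field has error at least $2\epsilon_0>0$. For large $\nu$, the function $\phi_\nu$ is within $\epsilon_0$ of $\phi_\infty$ on $\Gamma$. ∎

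### 4.1 Exact attainment

Even in one dimension, the approximation to $\phi_\infty$ cannot be made exact, and changing the marginal law does not help. The proof uses the argument behind Hardy's (1933) uncertainty principle. That principle is known to make the Gaussian extremal among nonnegative positive definite functions (Jaming, Matolcsi and Révész, 2009, Proposition 4.1). Here it determines the profile of every atom.

**Theorem 4.3** *Let $F_x$, $x\in\mathbb R^k$, be almost surely discrete random distributions, with arbitrary marginal laws that may vary with $x$. Then the correlation (1) is not identically $e^{-|x-y|^2/2}$.*

Proof. Suppose that it is, and restrict $x$ to the rational points $q$ of a line. Let $\mu$ be the measure on pairs $(\omega,\theta)$ that draws $\omega$ from the probability space and then counts the points $\theta$ that are atoms of some $F_q$. This measure is $\sigma$-finite. The functions $w_q=F_q\{\theta\}/\sqrt{t(q,q)}$ satisfy $\int w_qw_{q'}\,d\mu=e^{-(q-q')^2/2}$.

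The square summable sequences $v(z)=e^{-z^2/2}(z^j/\sqrt{j!})_{j\ge0}$ have the same inner products at rational points, and their values there span a dense subspace. So a linear isometry $U$ into complex $L^2(\mu)$ takes $v(q)$ to $w_q$. Define $w_z=Uv(z)$ for complex $z$. This is an entire function of $z$, with $\|w_{x+iy}\|=e^{y^2}$. By continuity, $w_x\ge0$ for real $x$.

Fix $q$ and a measurable set $B$, and consider the entire function
$$\psi(z)=e^{2z^2}\int_Bw_{q+z}\,w_{q-z}\,d\mu .$$
The Cauchy–Schwarz inequality gives $|\psi(x+iy)|\le e^{2x^2}$. Nonnegativity gives $0\le\psi\le1$ on the real axis.

For $\delta>0$, the function $\psi(z)e^{i\delta z^2}$ has modulus at most one on the positive real axis and on the part of the first quadrant where $x\le\delta y$. The rest of that quadrant is a sector of angle less than $\pi/2$, and the function has order at most 2. The Phragmén–Lindelöf theorem extends the bound to this sector. Letting $\delta\to0$ gives $|\psi|\le1$ on the quadrant. The other quadrants are treated in the same way, with the appropriate sign of $\delta$. By Liouville's theorem, $\psi$ is constant.

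Since $B$ was arbitrary, the functions $f_q=e^{q^2}w_q$ satisfy
$$f_{q+x}f_{q-x}=f_q^2\quad\text{for all rational }q,x,\quad\mu\text{-almost everywhere.}$$
If one $f_q$ vanished then all would, which the definition of $\mu$ excludes. So $\log f_q$ is affine on the rationals, and $f_q=ae^{bq}$ for measurable functions $a>0$ and $b$.

Each $F_q$ has total mass one. Hence, almost surely,
$$\sum_\theta a\,e^{bq}=e^{q^2}/\sqrt{t(q,q)}\qquad\text{for all rational }q.$$
The discrete measure $\sum_\theta a\,\delta_b$ thus has a nonrandom moment generating function, and so is itself nonrandom. It follows that $b$ lies in a fixed countable set $\mu$-almost everywhere. But
$$\int a^2e^{bq}\,d\mu=e^{q^2}\int w_0w_q\,d\mu=e^{q^2/2},$$
so $b$ is standard normal under the probability measure $a^2d\mu$. This is a contradiction. ∎

## 5 A prior for smoothly evolving distributions

The floor in Corollary 3.6 belongs to the DDP and is not forced by Dirichlet marginals. The next result shows that it can be removed at every fixed mass without loss of support.

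**Theorem 5.1** *For any $k$ and $M>0$, define a field by (2) and the representation of Lemma 4.1. This stationary Dirichlet field has the following properties.*

*(a) Almost surely, $x\mapsto F_x$ is infinitely differentiable in total variation norm.*

*(b) Its correlation is the same for all sets $A$, is infinitely differentiable, and tends to zero at infinity.*

*(c) For distinct $x_1,\ldots,x_d$ and distributions $Q_1,\ldots,Q_d$ carried by the support of $F_0$, the vector $(F_{x_1},\ldots,F_{x_d})$ lies in any weak neighborhood of $(Q_1,\ldots,Q_d)$ with positive probability.*

Proof. For each multi-index $\alpha$ and each $R$, the integral $\int\sup_{|x|\le R}|\partial^\alpha w_x|\,d\mu$ is finite. So, almost surely, $x\mapsto(w_x(s_i))_i$ is a smooth map into the summable sequences. Since $T_x>0$ for all $x$, (a) follows.

For (b), put $p_{ix}=w_x(s_i)/T_x$. We have $|\partial^\alpha w_x|\le C_\alpha w_x(1+u_x)^{|\alpha|}$. By the quotient rule, $\sum_i|\partial^\alpha p_{ix}|$ is bounded by a polynomial in the variables
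$$Z_j=\sum_ip_{ix}\{1+u_x(s_i)\}^j .$$
Let $\eta=\min(M,1)/2$. Mecke's formula and the inequality $w/(T+w)\le(w/T)^\eta$ give
$$EZ_j\le M\,\Gamma(1+\eta)\,ET_x^{-\eta}\int_0^\infty(1+u)^je^{-\eta u}du<\infty .$$
Jensen's inequality gives $Z_j^r\le Z_{jr}$ for integers $r\ge1$. All moments are therefore finite, and they do not depend on $x$. We may thus differentiate $\rho_M(h)=(M+1)E\sum_ip_{i0}p_{ih}$ under the expectation any number of times.

Next, the mean of $\sum_iw_0(s_i)w_h(s_i)$ is proportional to $(g*g)(h)$, which tends to zero as $|h|\to\infty$. The totals $T_0$ and $T_h$ each have a fixed law on $(0,\infty)$. So the bounded variable $\sum_ip_{i0}p_{ih}$ tends to zero in probability, and $\rho_M(h)\to0$.

For (c), it suffices to treat finitely supported $Q_l=\sum_j\pi_{lj}\delta_{\theta_{lj}}$ with $\pi_{lj}>0$. Choose $y_l$ with $\gamma|y_l|^{\gamma-2}y_l=x_l$. For large $N$, let $s_l^*$ be the point with
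$$c=Ny_l,\qquad t=0,\qquad\log\xi=|c|^\gamma+N^{\gamma-1}(1-|x_l|^2/2).$$
For fixed $x$, expansion in $N$ gives
$$\log w_x(s_l^*)=N^{\gamma-1}\{1+|x|^2/2-|x-x_l|^2/2\}+O(N^{\gamma-2}).$$
At $x_l$, the mass of $s_l^*$ therefore tends to infinity, as does its ratio to the mass of each other $s_{l'}^*$. Split $s_l^*$ into points with $\xi$ replaced by $\pi_{lj}\xi$ and with locations $\theta_{lj}$.

Fix $C$ with $P(\max_lT_{x_l}\le C)>0$. Surround the split points by small disjoint neighborhoods, each of finite positive intensity. With positive probability, each neighborhood contains exactly one Poisson point and, independently, the remaining points contribute at most $C$ to every $T_{x_l}$. Taking $N$ large and then the neighborhoods small proves (c). ∎

## 6 Conclusions

Dirichlet marginals restrict the correlation function in a way that depends on the dimension of the covariate. On a line or a plane, every Matérn function is available to within $7/M$. From three dimensions on, the smoothest members of that family cannot even be approximated. The DDP meets a much earlier limit: with constant mass and base distribution, a stationary correlation cannot be both differentiable and vanishing at infinity.

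Three limitations should be noted. The sharpness in Theorem 3.4 holds in the limit of large mass, and at a fixed mass we have proved only infinite differentiability. The gap $\epsilon_0$ obtainable from Theorem 3.3 is extremely small, so Theorem 4.2(b) locates a threshold in the dimension without giving a useful numerical bound. Theorem 4.3 uses a whole line of covariate values and makes no claim about a bounded interval.

It remains open which Matérn functions with $\nu>1/2$ are attained exactly, and which are approximable in three dimensions. By Theorem 3.1, the second question concerns only infinitely divisible vectors with exponential marginals.

## 8 Appendix A

### 8.1 Proof of the converse in Theorem 3.4

For odd $k$ the profile $e^{-|x|^k}$ is not entire. We use entire profiles with wide plateaus instead, and choose their heights in stages so that the marginal is exact. The construction works for every $k$. Constants $C$ may depend on $k$, but not on the parameters $L$ and $j$ below.

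**Part one. The profiles.** The function $\beta(z)=\int_{\mathbb R} e^{izu-\cosh u}du$ is even, entire, real on the real axis and not identically zero. Moving the contour to $\operatorname{Im}u=\pm1$ gives, for every $\epsilon>0$,
$$|\beta(s+iy)|\le e^{-|s|}\int e^{|yu|-\cos(1)\cosh u}du\le C_\epsilon\exp(-|s|+|y|^{1+\epsilon}).$$
Let $q$ be the probability density proportional to the convolution of $\beta^2$ with $e^{-|s|}$. It is even and entire, and it obeys a bound of the same form. On the real axis, $q(s)\ge e^{-|s|}/C$.

For $L\ge1$, put $Q_L(z)=\int_{-L}^Lq(z-s)\,ds$. This is an even entire function with $\int_0^\infty Q_L=L$ and
$$|Q_L(z)|\le C_\epsilon\exp\{|\operatorname{Im}z|^{1+\epsilon}-(|\operatorname{Re}z|-L)_+\}. \tag{4}$$
The two-sided bound on $q$ shows that $\tau_L=-\log Q_L$ satisfies
$$0\le\tau_L(s)\le Ce^{s-L}\quad(0\le s\le L),\qquad|\tau_L(s)-(s-L)|\le C\quad(s\ge L). \tag{5}$$

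Define $g_L(x)=Q_L(L^{1-k}|x|^k)$. Since $Q_L$ is even, $g_L$ is an entire function of $\sum_jx_j^2$. We claim that, for every $\eta>0$,
$$\sup_{L\ge1}\ \sup_{x\in\mathbb R^k}|g_L(x+iy)|\le C_\eta\exp(|y|^{k+\eta}). \tag{6}$$
Let $\omega$ be a square root of $\sum_j(x_j+iy_j)^2$ with nonnegative real part, and let $d=|\omega-|x||$. Then
$$d\max(|x|,d)\le|\omega^2-|x|^2|\le|y|^2+2|x||y|,$$
so $d\le3|y|$. With $X=|x|/L$ and $Y=X^{k-1}|y|+|y|^k$, it follows that $|L^{1-k}\omega^k-LX^k|\le CY$. Since $L(X^k-1)_+\ge X^k-1$, inequality (4) gives
$$\log|g_L(x+iy)|\le C_\epsilon(1+Y^{1+\epsilon})-X^k .$$
If $(k-1)\epsilon<1$, Young's inequality bounds the right side by $C_\epsilon(1+|y|^{k(1+\epsilon)/(1-(k-1)\epsilon)})$. Taking $\epsilon$ small proves (6).

**Part two. An approximate identity.** Define
$$K_Lf(u)=\frac1L\int_0^\infty f(u-\tau_L(s))\,ds .$$
Suppose that $0\le f\le a$, that $f$ vanishes outside $[0,b]$ with $b\ge1$, and that $\operatorname{Lip}f\le a\Lambda$ with $\Lambda\ge2$. Then $K_Lf$ vanishes on $(-\infty,0]$, and
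$$\sup|K_Lf-f|\le\frac{Ca(b+\log\Lambda)}L,\qquad\operatorname{Lip}K_Lf\le\Big(1+\frac{Cb}L\Big)\operatorname{Lip}f. \tag{7}$$
Indeed, for $s\le L$, (5) bounds $|f(u-\tau_L(s))-f(u)|$ by $a\min(1,C\Lambda e^{s-L})$, whose integral is at most $Ca\log\Lambda$. For $s>L$, and $u$ in any unit interval, (5) confines the nonzero values of the integrand to a set of length at most $Cb$. These two observations give (7).

**Part three. The heights.** Let $B=21^k$, $I_0=\emptyset$, and $I_j=[4^{-kj},kj]$ for $j\ge1$. Starting from $S_0=0$, we construct an increasing sequence of functions $S_j$ with
$$1-S_j\ge2^{-j}\ \text{ on }\mathbb R,\qquad1-S_j\le3\cdot2^{-j}\ \text{ on }I_j,\qquad\operatorname{Lip}S_j\le B^j. \tag{8}$$
Given $S_{j-1}$, let $\chi_j$ equal one on $I_j$, vanish outside $(0,kj+1)$, and be linear in between. Put
$$f=\chi_j\,(1-S_{j-1}-2^{1-j}),\qquad f_j'=\min(f,2^{2-j}),\qquad f_j''=f-f_j' .$$
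By (8) at stage $j-1$, we have $0\le f\le1$, and $f_j''$ vanishes on $I_{j-1}$. Both pieces have Lipschitz constant at most $4^{kj}+B^{j-1}\le B^j$. For a constant $A$, set
$$L_j'=Aj,\qquad L_j''=Aj2^j,\qquad S_j=S_{j-1}+K_{L_j'}f_j'+K_{L_j''}f_j'' .$$

Apply (7) with $b=kj+1$ and $\Lambda=(2B)^j$, taking $a=2^{2-j}$ for $f_j'$ and $a=1$ for $f_j''$. One sufficiently large $A$, independent of $j$, gives
$$|S_j-S_{j-1}-f|\le2^{-j},\qquad\operatorname{Lip}S_j\le B^{j-1}+4(4^{kj}+B^{j-1})\le B^j .$$
Also $1-S_{j-1}-f\ge2^{1-j}$, with equality on $I_j$. This proves (8) at stage $j$.

List all the pairs $(f_j',L_j')$ and $(f_j'',L_j'')$ as $(f_r,L_r)$, $r\ge1$. By (8),
$$\sum_rK_{L_r}f_r=1_{(0,\infty)}. \tag{9}$$
Let $a_r=\int e^{-2t}f_r(t)\,dt$. For $f_j'$ this integral is at most $2^{1-j}$. For $f_j''$ it is at most $4^{-k(j-1)}+e^{-2k(j-1)}$. Hence
$$\sum_ra_rL_r^k<\infty. \tag{10}$$

**Part four. The representation.** Let $V$ be the volume of the unit ball in $\mathbb R^k$. On the points $(r,c,t,\xi)$, with counting measure in $r$, take
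$$\mu=\frac{dc}{VL_r^k}\,f_r(t)\,dt\,e^{-\xi}d\xi,\qquad w_x=\xi e^{-t}g_{L_r}(x-c).$$
The map $c\mapsto L^{1-k}|x-c|^k$ carries $dc/(VL^k)$ to $ds/L$ on $(0,\infty)$. By (9), the image of $\mu$ under $-\log(w_x/\xi)$ is therefore Lebesgue measure on $(0,\infty)$. Calculation (3) shows that this is a gamma representation. It represents the isotropic function
$$\rho(h)=2\sum_r\frac{a_r}{VL_r^k}\int g_{L_r}(h-c)\,g_{L_r}(c)\,dc .$$
Since $\int g_L=VL^k$, (10) gives $\int\rho=2V\sum_ra_rL_r^k<\infty$. By (6), the series converges locally uniformly on $\mathbb C^k$, and $|\rho(x+iy)|\le C_\eta\exp(|y|^{k+\eta})$ for every $\eta>0$. Thus $\rho$ is entire of order at most $k$. By the first part of the theorem, its order is exactly $k$. ∎
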